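# How Robust Should the Regressor Be in Robust Alternating Minimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust alternating minimization completes a corrupted low-rank matrix by solving one robust regression for each row and column. We ask how the robustness of the regressor determines that of the iteration, and we find that a regressor can be too robust. Let an $\epsilon$ fraction of the observations in each row and column of a $\mu$-incoherent rank $r$ matrix be corrupted, and put $\theta=\epsilon\mu^2r$. Let $b$ be the amount of corruption, in the same units, that the regressor corrects exactly. At every rank, the range of $b$ compatible with local convergence is $\theta<b<\frac12-\theta$, up to the endpoints. Inside this range we give a regressor, computed by convex programming, for which the iteration converges at the optimal sampling rate. Above it, every regressor fails, even from the spectral initialization. Alternating least absolute deviations therefore has breakdown point zero.

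## 1 Introduction

### Background

Alternating minimization recovers a low-rank matrix from some of its entries by fixing one factor and regressing the observations on it [2]. Singh [1] proposed making these regressions robust, in order to withstand an adversary who corrupts entries after seeing which ones were observed. That paper analyzes the regressor of Prasad et al. [3] and remarks that any robust regressor could take its place. Which one should we choose?

The obvious candidate is a regressor with the highest possible breakdown point. To see the trouble with it, divide the users and items of a recommender system into two camps. In one camp, multiply the user vectors by a number close to 1 and divide the item vectors by the same number. Predictions within a camp remain right, and predictions across camps become wrong. Each regression now fits half of its data exactly, and a few corruptions turn that half into a majority. A high-breakdown regressor discards the other camp as outliers, so the camps never agree on a scale.

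A regressor must therefore ignore the corrupted entries while still responding to a large honest minority. We determine exactly when it can do both.

### Related Work

Alternating robust regressions, especially least absolute deviations (LAD), have long been used in statistics and computer vision [4, 5]. It is classical that median polish, their additive analogue, can stop short of an $\ell_1$ minimizer [6].

The closest work is by Ma and Olshevsky [7], who build on resilient consensus [8]. They consider positive rank-one matrices with wholly corrupted rows and columns. They show that alternation with $F$ extreme values trimmed on each side succeeds exactly when the observation graph is $(2F+1)$-robust. The two-camp obstruction comes from this line of work. Its convergence proofs order scalar ratios, which has no direct analogue at higher rank.

Other methods for corrupted low-rank recovery include convex relaxation [9], thresholded gradient methods [10, 11], and subgradient descent on a factored $\ell_1$ loss [12]. In our units, the explicit condition in [9] is $\theta\le 1/15$ under full observation. The guarantee in [10] allows a small constant $\theta$ when the corruptions are independent of the sample. The guarantees stated in [1, 11] require $\theta=O(1/r)$.

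Our regressor satisfies an instance-optimality bound in the sense of [13]. The usual decoder for such bounds loses a factor of 2 through the triangle inequality, which here would restrict us to $\theta<1/10$. We avoid this loss by adapting the proof of Kirszbraun's extension theorem [14]. That theorem was used to construct stable decoders in [15]. To make the construction computable, we borrow the pseudo-expectations over outlier indicators used in sum-of-squares robust regression [16].

### Contributions

1. For $\theta<b<\frac12-\theta$, we give a regressor for which alternation converges locally at every rank. It needs no sample splitting, and the corruptions may depend on the sample. Taking $b=\frac14$ covers every $\theta<\frac14$, beyond which no method can succeed.
2. For $b>\frac12-\theta$, one instance defeats all regressors at once. The adversary uses its knowledge of the sample to place the spectral initialization exactly on a wrong fixed point.
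3. Alternating LAD has wrong fixed points near *every* incoherent matrix, under a vanishing fraction of corruptions.
4. Our regressor approximates least squares on the uncorrupted data with the best possible constant.

For $\theta$ near $\frac14$, our convergence theorem needs a warm start. From the spectral initialization, our upper and lower thresholds agree to first order as $b\to\frac12$.

### Paper Organization

Section 2 fixes the model, and Section 3 states the algorithm and results. Section 4 describes the regressor and outlines the analysis. Section 5 lists open questions. Complete proofs are in Appendix A.

## 2 Problem Setup

**Definition 1.** *A matrix $W\in\mathbb R^{N\times r}$ of rank $r$ is $\mu$-incoherent if an orthonormal basis of its column space has rows of norm at most $\mu\sqrt{r/N}$.*

Let $L^*=U^*\Sigma^*(V^*)^T\in\mathbb R^{m\times n}$, with $m\le n$, have nonzero singular values $\sigma_1^*\ge\dots\ge\sigma_r^*$. We observe a matrix $M$ on a set $\Omega$, and $P_\Omega$ zeroes the entries outside $\Omega$.

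**Assumption 1.** *$U^*$ and $V^*$ are $\mu$-incoherent.*

**Assumption 2.** *Each entry belongs to $\Omega$ independently with probability $p$.*

**Assumption 3.** *In each row and column, $M$ differs from $L^*$ on at most an $\epsilon$ fraction of the observed entries. The locations and values may depend on $L^*$ and $\Omega$.*

We write
$$\nu=\mu^2r,\qquad \theta=\epsilon\nu,\qquad \kappa=\sigma_1^*/\sigma_r^*.$$
The Euclidean norm is $|\cdot|$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. "With high probability" means with probability at least $1-n^{-3}$.

A *regressor* maps a design $X\in\mathbb R^{N\times r}$ and a response $z\in\mathbb R^N$ to a vector in $\mathbb R^r$. For $X$ of rank $r$, let $P$ be the orthogonal projector onto its column space, and let $h=\max_iP_{ii}$ be its largest leverage. Note that $|P_{il}|\le h$ for all $i,l$.

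**Definition 2.** *A regressor is $b$-exact if it returns $\beta$ whenever $X$ has rank $r$ and $z-X\beta$ has at most $b/h$ nonzero entries.*

A column regression has about $pm$ data points and leverage at most about $\nu/(pm)$. Thus $b$ and $\theta$ are in the same units.

No regressor is $\frac12$-exact, as a constant design shows. LAD is $b$-exact for every $b<\frac12$. Indeed, each nonzero $f=Pf$ satisfies $\|f\|_\infty\le h\|f\|_1$, so any $b/h$ coordinates carry less than half of $\|f\|_1$.

## 3 Algorithm and Main Result

Algorithm 1 is the scheme of [1] with every sample reused in every round. We orthonormalize the iterates and replace the entrywise truncation of the initial factor by an optional step, Clip.

Given $Z\in\mathbb R^{N\times r}$ and a parameter $\eta$, Clip has two stages. It first projects each row onto the ball of radius $2\sigma_1^*\sqrt{\nu/N}$, producing $Z_1$. It then projects each row, in Euclidean distance, onto the ellipsoid
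$$\{v:\ v^T(Z_1^TZ_1)^{-1}v\le(1+2\eta)^2\nu/N\}.$$
When Clip is off, it is the identity.

> **Algorithm 1: Robust alternating minimization**
>
> 1. Zero the entries of $P_\Omega(M)$ larger than $4\nu\sigma_1^*/\sqrt{mn}$ in magnitude, and divide by $p$ to obtain $\widehat L$.
> 2. Set $\widehat U^0=\widehat LZ$, where $Z$ holds the top $r$ right singular vectors of $\widehat L$.
> 3. For $t=0,1,\dots,\tau$:
>    - Let $U^t$ be an orthonormal basis for $\mathrm{Clip}(\widehat U^t)$.
>    - For each $j$, set $\widehat V^t_j=\mathtt{RobustReg}\big(\{(U^t_i,M_{ij})\}_{i:(i,j)\in\Omega}\big)$.
>    - Let $V^t$ be an orthonormal basis for $\mathrm{Clip}(\widehat V^t)$.
>    - For each $i$, set $\widehat U^{t+1}_i=\mathtt{RobustReg}\big(\{(V^t_j,M_{ij})\}_{j:(i,j)\in\Omega}\big)$.
> 4. Return $L^\tau=U^\tau\,\mathrm{Clip}(\widehat V^\tau)^T$.

A *warm start of radius $\varrho$* supplies $U^0$ directly, with $\|(I-U^0(U^0)^T)L^*\|_F\le\varrho\,\sigma_r^*$.

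**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\delta>0$, and suppose that*
$$\theta+\delta\le b\le\tfrac12-\theta-\delta .$$
*Run Algorithm 1 with the $b$-exact regressor $\mathcal R_{a,b}$ of Section 4, where $a=\theta+\delta/2$, and with $\eta=\frac1{100}\min(\sqrt\delta,\delta/\theta)$. Suppose one of the following holds.*

*(a) $pm\ge C\delta^{-2}\nu\log n$, Clip is off, and $U^0$ is a $(1+c\delta)\mu$-incoherent warm start of radius $c\delta\sqrt p$.*

*(b) $pm\ge C\delta^{-3}\kappa^2\nu^2\log n$, Clip is on, and $U^0$ is a $(1+c\delta)\mu$-incoherent warm start of radius $c\delta$.*

*(c) $p$ is as in (b), Clip is on, the spectral initialization is used, and $\theta\le c\sqrt\delta/(\kappa\sqrt r)$.*

*Then with high probability, simultaneously for all corruptions satisfying Assumption 3, all such starts, and all $\tau$,*
$$\|L^\tau-L^*\|_F\le\sigma_r^*(1-\delta/4)^{2\tau}.$$

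For fixed $\delta$, the sampling rate in (a) is of the order necessary even without corruptions [17]. The next theorem shows that the upper limit on $b$ is sharp.

**Theorem 2.** *Let $m=n$, let $\mu\ge1$ and $r$ be such that $n/\nu$ is an even integer, and let $\theta,b\le\frac12$ and $\delta>0$ satisfy*
$$b\ge\tfrac12-\theta+\delta .$$
*There is a matrix $L^*$ satisfying Assumption 1, with $\kappa=1$, for which the following holds with high probability when $pn\ge C\delta^{-2}\nu\log n$. For every $0<\omega\le\delta/1000$, there is a corruption satisfying Assumption 3 such that:*

- *the spectral initialization $U^0$ is $(1+\omega)\mu$-incoherent and satisfies $\|(I-U^0(U^0)^T)L^*\|_F\le\omega\|L^*\|_F$;*
- *for every $b$-exact regressor and every $\tau$, Algorithm 1 returns the same matrix $L'$, and $\|L'-L^*\|_F\ge\omega\|L^*\|_F$.*

*Clip may be off, or on with any $\eta\ge2\omega$. The conclusion also holds for the sample-splitting algorithm of [1] when $pn\ge C\delta^{-2}(2\tau+1)\nu\log n$.*

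For $\theta<\frac14$ and small $\omega$, this initialization meets the requirements of Theorem 1(a) with $b=\frac14$. On the same data and from the same start, the less robust regressor converges and the more robust one never moves.

The lower limit on $b$ is also necessary. Consider an equivariant regressor, meaning that $\mathcal R(XG,z+X\beta)=G^{-1}(\mathcal R(X,z)+\beta)$ for invertible $G$. If it is not $\theta$-exact, there are an orthonormal $X\in\mathbb R^{N\times r}$ and a vector $z$ with at most $\theta/h$ nonzero entries such that $\mathcal R(X,z)\ne0$. Take $p=1$, $L^*=XX^T$ and $\nu=hN$, and add $z$ to the first column. Assumption 3 holds, yet the true factorization is not a fixed point.

The two limits meet at $\theta=\frac14$, beyond which $L^*$ need not be identifiable (see the remark after the proof of Theorem 2). For $b\ge\frac14$, the best $b$-exact regressor thus has local threshold exactly $\theta=\frac12-b$.

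Part (c) gives the corresponding statement without a warm start. With enough samples and $b\ge\frac14$, convergence holds when $\theta+C\kappa^2r\theta^2\le\frac12-b$. By Theorem 2, it can fail when $\theta>\frac12-b$.

Theorem 2 applies to LAD for every $\theta\in(0,\frac12]$. For LAD, wrong fixed points exist near every incoherent matrix.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $0<\epsilon\le\frac12$, and suppose that $pm\ge C\epsilon^{-2}\nu\log n$. With high probability, for every $0<\omega\le\epsilon/8$ there are a corruption satisfying Assumption 3 and a rank $r$ matrix $L'$ with*
$$\omega\|L^*\|_F\le\|L'-L^*\|_F\le3\omega\|L^*\|_F$$
*that is a fixed point of alternating LAD. That is, regression on either factor of $L'$ has the other factor as its unique solution.*

## 4 Analysis

As in [1], we compare each robust regression with least squares on the uncorrupted responses. The difference is proportional to the current residual, and the constant of proportionality becomes the contraction rate. A sharp threshold therefore requires a regressor with the optimal constant.

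Fix $0\le a\le b<\frac12$. Given $(X,z)$, put $k=\lfloor a/h\rfloor$ and consider the following equations in $x,y\in\mathbb R^N$:
$$x_i^2-x_i=0,\qquad(1-x_i)(y_i-z_i)=0,\qquad\sum_ix_i-k=0.\tag{1}$$
They say that $y$ differs from $z$ in at most $k$ places.

A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials in $(x,y)$ of degree at most 4, with three properties. It satisfies $\tilde{\mathbb E}1=1$, it is nonnegative on squares, and it vanishes on multiples of the left sides of (1). Define
$$\Phi(\tilde{\mathbb E})=2a\,\tilde{\mathbb E}|(I-P)y|^2-(1-2a)\Big(\tilde{\mathbb E}|Py|^2-|P\,\tilde{\mathbb E}y|^2\Big).$$
This function is convex, and minimizing it is a semidefinite program of size polynomial in $N$. We treat convex programs as solved exactly.

> **Algorithm 2: The regressor $\mathcal R_{a,b}(X,z)$**
>
> 1. If $X$ has rank less than $r$, return $0$.
> 2. Compute a LAD solution. Return it if it leaves at most $b/h$ nonzero residuals.
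> 3. Otherwise return the $\hat\beta$ with $X\hat\beta=\lim P\,\tilde{\mathbb E}y$, where the limit is along a minimizing sequence for $\Phi$.

**Theorem 4.** *The regressor $\mathcal R_{a,b}$ is well defined and $b$-exact. If $X$ has rank $r$, then for every $y^*$ that differs from $z$ in at most $a/h$ places,*
$$|X\hat\beta-Py^*|^2\le\frac{a+b}{1-a-b}\,|(I-P)y^*|^2 .$$
*No $b$-exact regressor has a smaller constant. When $b=a$, no regressor at all has a smaller constant.*

The constant is below 1 exactly when $a+b<\frac12$, which matches the obstruction in Theorem 2. It remains to show that sampling and alternation cost only a factor close to 1.

**Definition 3.** *Let $\Pi_W$ be the orthogonal projector onto the column space of $W$. For a left factor $W$ and a right factor $Z$, put*
$$\mathrm{err}(W)=\|(I-\Pi_W)L^*\|_F,\qquad\mathrm{err}(Z)=\|L^*(I-\Pi_Z)\|_F .$$

The principal angle distance satisfies $\mathrm{dist}(W,U^*)=\|(I-\Pi_W)U^*\|_2\le\mathrm{err}(W)/\sigma_r^*$. From now on, $\gamma=\delta/1000$.

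**Lemma 5.** *Let $\varrho=\gamma\sqrt p/2$ in setting (a) of Theorem 1, and let $\varrho=\eta$ in settings (b) and (c). With high probability, the following holds for all corruptions satisfying Assumption 3 and all orthonormal $U^t$. If $U^t$ is $(1+5\eta)\mu$-incoherent and $\mathrm{err}(U^t)\le\varrho\sigma_r^*$, then $V^t$ is $(1+5\eta)\mu$-incoherent, and*
$$\mathrm{err}(V^t)\le(1-\delta/4)\,\mathrm{err}(U^t),\qquad\|\mathrm{Clip}(\widehat V^t)-(L^*)^TU^t\|_F\le\mathrm{err}(U^t).$$
*The same holds for the step from $V^t$ to $U^{t+1}$.*

The lemma is uniform over iterates, so fresh samples are unnecessary. The adversary may even choose new corruptions before every step.

For Theorem 2, most of the corruption budget is spent on keeping the two camps apart. The rest adjusts the row and column sums of the observed matrix, so that its leading singular vectors are exactly those of the two-camp solution. Finding this adjustment is a network flow problem.

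## 5 Future Work

We do not know whether the spectral initialization suffices throughout the range $\theta<b<\frac12-\theta$. It would also be useful to attain the constant in Theorem 4 without semidefinite programming. Finally, for Gaussian factors a single regression can correct far more than $1/h$ errors. The sharp range of admissible regressors in that model remains open.

## A Appendix

### Proof of Theorem 1

The hypotheses give $\theta,\delta\le\frac14$, and hence $\delta/50\le\eta\le1/200$. In settings (a) and (b), $U^0$ therefore satisfies the hypotheses of Lemma 5 when $c$ is small.

In setting (c), $\eta=\sqrt\delta/100$. Since $|L^*_{ij}|\le\nu\sigma_1^*/\sqrt{mn}$, thresholding leaves the clean entries unchanged. It leaves each corrupted entry within $5\nu\sigma_1^*/\sqrt{mn}$ of its true value. The spectral norm of a matrix is at most the geometric mean of its largest absolute row sum and largest absolute column sum. By (S1) and (S3) of Lemma 8,
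$$\|\widehat L-L^*\|_2\le6\theta\sigma_1^*+C_0\sigma_1^*\sqrt{\frac{\nu\log n}{pm}}\le\frac{\eta\sigma_r^*}{2\sqrt r}.$$
Thus $\|L^*(I-ZZ^T)\|_2\le2\|\widehat L-L^*\|_2$, which gives $\mathrm{dist}(Z,V^*)\le\eta$. Also $\|\widehat U^0-L^*Z\|_F\le\eta\sigma_r^*/2$. Lemma 7, transposed, shows that $U^0$ satisfies the hypotheses of Lemma 5.

In all three settings, induction gives $\mathrm{err}(U^\tau)\le(1-\delta/4)^{2\tau}\eta\sigma_r^*$. The last inequality of Lemma 5 gives $\|L^\tau-L^*\|_F\le2\,\mathrm{err}(U^\tau)$. □

### Proof of Theorem 4

The regressor is $b$-exact because LAD is. Put $s=a+b$.

*Step 2 of the algorithm.* If this step returns $\hat\beta$, then $d=y^*-X\hat\beta$ has at most $s/h$ nonzero entries. The corresponding principal submatrix of $P$ has trace at most $s$, so $|Pd|^2\le s|d|^2$. Equivalently, $(1-s)|Pd|^2\le s|(I-P)d|^2$. This is the claimed bound.

*Nonnegativity of $\Phi$.* Take a second copy $(x',y')$ of the variables, and let $\mathbb F=\tilde{\mathbb E}\otimes\tilde{\mathbb E}$. This functional is defined on polynomials of degree at most 4 in each copy. It is nonnegative on squares of polynomials of degree at most 2 in each copy, because its moment matrix is a Kronecker product of positive semidefinite matrices.

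Put $d=y-y'$ and $\phi_i=x_i+x_i'-x_ix_i'$. Then
$$(1-\phi_i)d_i=(1-x_i')\,(1-x_i)(y_i-z_i)-(1-x_i)\,(1-x_i')(y_i'-z_i).$$
Hence $\mathbb F$ vanishes on $(1-\phi_i)d_i$ times any polynomial of degree at most 2 in each copy. It follows that $\mathbb F[d_id_l]=\mathbb F[(\phi_ld_i)(\phi_id_l)]$.

Since $|P_{il}|\le h$, the form $\frac h2(A^2+B^2)-P_{il}AB$ is a sum of squares. Apply this with $A=\phi_ld_i$ and $B=\phi_id_l$, sum over $i,l$, and use (1):
$$\mathbb F|Pd|^2\le h\sum_{i,l}\mathbb F[\phi_l^2d_i^2]=2kh\,\mathbb F|d|^2-h\sum_{i,l}\mathbb F[(x_lx_l'd_i)^2]\le2a\,\mathbb F|d|^2 .$$
Thus $(1-2a)\mathbb F|Pd|^2\le2a\,\mathbb F|(I-P)d|^2$. We also have
$$\mathbb F|Pd|^2=2\big(\tilde{\mathbb E}|Py|^2-|P\tilde{\mathbb E}y|^2\big),\qquad\mathbb F|(I-P)d|^2\le2\,\tilde{\mathbb E}|(I-P)y|^2 .$$
Together these give $\Phi\ge0$.

*Step 3 of the algorithm.* Let $\Phi_*\ge0$ be the infimum of $\Phi$. For two pseudo-expectations, write $f_0=P\tilde{\mathbb E}_0y$ and $f_1=P\tilde{\mathbb E}_1y$. For $0<\lambda<1$,
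$$\Phi_*\le\Phi\big((1-\lambda)\tilde{\mathbb E}_0+\lambda\tilde{\mathbb E}_1\big)=(1-\lambda)\Phi(\tilde{\mathbb E}_0)+\lambda\Phi(\tilde{\mathbb E}_1)-(1-2a)\lambda(1-\lambda)|f_0-f_1|^2 .$$
Taking $\lambda=\frac12$ shows that $P\tilde{\mathbb E}y$ has the same limit $\hat f$ along all minimizing sequences. Let $\tilde{\mathbb E}_0$ run along such a sequence, divide by $\lambda$, and let $\lambda\to0$. For every $\tilde{\mathbb E}_1$ we obtain
$$(1-2a)|\hat f-f_1|^2\le\Phi(\tilde{\mathbb E}_1)-\Phi_*.\tag{2}$$

Now let $\tilde{\mathbb E}_1$ be evaluation at $y^*$, with $x$ the indicator of a $k$-set containing all coordinates where $y^*\ne z$. Then $f_1=Py^*$ and $\Phi(\tilde{\mathbb E}_1)=2a|(I-P)y^*|^2$. The bound follows from (2) because $2a\le s$.

*Optimality.* Let $X$ be the all-ones column, so that $h=1/N$. Let $z$ be the indicator of a set of size $\lfloor bN\rfloor$, and let $y^*$ be the indicator of a superset with $\lfloor aN\rfloor$ more elements. A $b$-exact regressor returns $0$, and $|Py^*|^2/|(I-P)y^*|^2\to s/(1-s)$ as $N\to\infty$. Finally, any regressor with a finite constant is $a$-exact, as we see by taking $y^*$ in the column space of $X$. □

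### Proof of Lemma 5

We work on the event of Lemma 8. The argument is symmetric in rows and columns, so we treat the column step. Write
$$W=U^t,\qquad R=(I-WW^T)L^*,\qquad e=\|R\|_F,\qquad Z_0=(L^*)^TW,\qquad\Delta=\widehat V^t-Z_0 .$$
Then $W^TR=0$, and $R$ lies in the space $T$ of Lemma 8.

Let $W^{(j)}$ consist of the rows of $W$ observed in column $j$. Call $j$ *regular* if the singular values of $p^{-1/2}W^{(j)}$ lie in $[1-2\gamma,1+2\gamma]$. In each setting we will verify that
$$\|p^{-1}W^TP_\Omega(R)\|_F\le3\gamma e,\tag{3}$$
and then apply Lemma 6.

*Setting (a).* Write $W=U^*G+A$ with $G=(U^*)^TW$. Then $\|A\|_2\le\gamma\sqrt p/2$, and the singular values of $G$ lie in $[1-\gamma^2,1]$. By (S2), every column is regular.

Put $Y=(p^{-1}P_\Omega-I)R$. By (S2), $\|(U^*)^TY\|_F\le\|P_TY\|_F\le\gamma e$ and $\|Y\|_F\le3e/\sqrt p$. The matrix in (3) equals $G^T(U^*)^TY+A^TY$, so (3) holds.

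Lemma 6 gives $\|\Delta\|_F\le(1-\delta/3)e$ and $|\Delta_j|\le\gamma\sigma_r^*\sqrt{\nu/n}$. Lemma 7(i) then gives the bound on $\mathrm{err}(V^t)$. With $H$ as in that lemma, $\widehat V^tH$ has rows of norm at most $(1+2\gamma)\sqrt{\nu/n}$ and smallest singular value at least $1-1.01\eta$. Hence $V^t$ is $(1+5\eta)\mu$-incoherent.

*Settings (b) and (c).* Let $E$ be as in Lemma 8, and put $\zeta=\nu\|E\|_2/\sqrt{mn}$. By (S3) and the bound on $p$,
$$162\,\kappa^2\zeta^2\le\gamma^3 .$$
Write $R=K(V^*)^T$, where $\|K\|_F=e$. For any $B\in\mathbb R^{n\times r}$,
$$\langle B^T,\,p^{-1}W^TP_\Omega(R)\rangle=\sum_{i,j}E_{ij}\langle W_i\otimes K_i,\ B_j\otimes V_j^*\rangle\le2\zeta e\|B\|_F .$$
This proves (3).

Next we count the irregular columns. Aligning principal vectors gives an orthonormal basis $U'$ of the column space of $U^*$ with
$$\|W-U'\|_F^2\le2\|(I-WW^T)U^*\|_F^2\le2e^2/(\sigma_r^*)^2 .$$
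The difference between the Gram matrices of $p^{-1/2}W^{(j)}$ and $p^{-1/2}U'^{(j)}$ is
$$N_j=\sum_iE_{ij}\big(W_iW_i^T-U_i'U_i'^T\big).$$
Since $|W_i|+|U_i'|\le3\sqrt{\nu/m}$,
$$\sum_j\|N_j\|_F^2\le\|E\|_2^2\cdot\frac{9\nu}m\cdot\frac{2e^2}{(\sigma_r^*)^2}.$$
By (S2), an irregular column has $\|N_j\|_F>\gamma$.

Let $Z_1$ be the result of the first stage of Clip. Each row of $Z_1-Z_0$ has squared norm at most $9(\sigma_1^*)^2\nu/n$. The irregular columns therefore contribute at most $162\kappa^2\zeta^2e^2/\gamma^2\le\gamma e^2$ to $\|Z_1-Z_0\|_F^2$. Lemma 6 bounds the contribution of the regular ones, and so
$$\|Z_1-Z_0\|_F\le(1-\delta/3+\gamma)e .$$
All three conclusions now follow from Lemma 7, because $\eta^2\le\delta/10^4$. □

**Lemma 6.** *(Regular columns) In the notation above, suppose that $W$ is $(1+5\eta)\mu$-incoherent and that (3) holds. Then*
$$\sum_{j\text{ regular}}|\Delta_j|^2\le(1-\delta/3)^2e^2,$$
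*and $|\Delta_j|\le2e\sqrt{\nu/(pn)}$ for each regular $j$.*

*Proof.* For regular $j$, the number of corrupted responses times the largest leverage of $W^{(j)}$ is at most
$$\epsilon(1+\gamma)pm\cdot\frac{(1+5\eta)^2\nu}{(1-2\gamma)^2pm}\le\theta(1+12\eta+6\gamma)\le a .$$
So Theorem 4 applies. Its constant is $\rho^2$, where $\rho\le1-\delta/2$ because $a+b\le(1-\delta)/2$.

The clean response is $W^{(j)}(Z_0)_j+R^{(j)}$, where $R^{(j)}$ is the observed part of column $j$ of $R$. Let $P_j$ be the projector onto the column space of $W^{(j)}$. Then
$$|W^{(j)}\Delta_j|\le|P_jR^{(j)}|+\rho\,|(I-P_j)R^{(j)}| .\tag{4}$$
Regularity turns this into
$$|\Delta_j|\le\frac{|p^{-1}(W^{(j)})^TR^{(j)}|}{(1-2\gamma)^2}+\frac{\rho\,|R^{(j)}|}{(1-2\gamma)\sqrt p}.$$
By (S2), $\sum_j|R^{(j)}|^2\le(1+\gamma)pe^2$. Together with (3), this gives
$$\Big(\sum_{j\text{ regular}}|\Delta_j|^2\Big)^{1/2}\le(\rho+8\gamma)e\le(1-\delta/3)e .$$

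For the second claim, the right side of (4) is at most $\sqrt2\,|R^{(j)}|$. Since $R=RV^*(V^*)^T$, we have $|R^{(j)}|\le e\sqrt{\nu/n}$. Regularity finishes the proof. □

**Lemma 7.** *(Subspaces and clipping) Let $W$ be orthonormal with $\mathrm{dist}(W,U^*)\le\eta\le1/200$. Put $Z_0=(L^*)^TW$ and $H=(Z_0^TZ_0)^{-1/2}$. Then $\|H\|_2\le1.01/\sigma_r^*$, and the rows of $Z_0H$ have norm at most $\sqrt{\nu/n}$. Moreover:*

*(i) If $\|Z-Z_0\|_F\le\eta\sigma_r^*$, then the singular values of $ZH$ lie within $1.01\eta$ of 1, and $\mathrm{err}(Z)\le(1+\eta^2)\|Z-Z_0\|_F$.*

*(ii) The first stage of Clip moves no row farther from the corresponding row of $Z_0$. If its output satisfies $\|Z_1-Z_0\|_F\le\eta\sigma_r^*$, then the same is true of the second stage, and the final output $Z_2$ is $(1+5\eta)\mu$-incoherent.*

*Proof.* The smallest singular value of $W^TU^*$ is at least $\sqrt{1-\eta^2}$. This bounds $\|H\|_2$ and shows that $Z_0H$ is an orthonormal basis of the column space of $V^*$. The claim about $ZH$ follows. Also,
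$$\sqrt{1-\eta^2}\ \mathrm{err}(Z)\le\|W^TL^*(I-\Pi_Z)\|_F=\|(Z_0-Z)^T(I-\Pi_Z)\|_F\le\|Z-Z_0\|_F ,$$
which completes (i).

For (ii), projection onto a convex set does not increase the distance to any point of that set. The rows of $Z_0$ have norm at most $\sigma_1^*\sqrt{\nu/n}$, so they lie in the ball. By (i), $Z_1^TZ_1\succeq(1-1.01\eta)^2Z_0^TZ_0$, so they also lie in the ellipsoid. Applying (i) to both $Z_1$ and $Z_2$ gives
$$Z_2^TZ_2\succeq\Big(\frac{1-1.01\eta}{1+1.01\eta}\Big)^2Z_1^TZ_1 .$$
The rows of $Z_2$ lie in the ellipsoid, and $(1+2\eta)\frac{1+1.01\eta}{1-1.01\eta}\le1+5\eta$. □

**Lemma 8.** *(Standard sampling bounds) Let $T=\{U^*B^T+A(V^*)^T\}$, with orthogonal projector $P_T$, and let $E_{ij}=p^{-1}\mathbf 1[(i,j)\in\Omega]-1$. If $pm\ge C\delta^{-2}\nu\log n$, then the following hold with high probability, for an absolute constant $C_0$.*

*(S1) Each column has at most $(1+\gamma)pm$ observations, and each row at most $(1+\gamma)pn$.*

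*(S2) $\|P_T(p^{-1}P_\Omega-I)P_T\|\le\gamma$. In particular, $\|p^{-1}\sum_{i:(i,j)\in\Omega}U_i^*(U_i^*)^T-I\|_2\le\gamma$ for every $j$, and similarly for rows.*

*(S3) $\|E\|_2\le C_0\sqrt{n\log n/p}$ and $\|p^{-1}P_\Omega(L^*)-L^*\|_2\le C_0\sigma_1^*\sqrt{\nu\log n/(pm)}$.*

*Proof.* (S1) is the scalar Chernoff bound. For the rest we use two inequalities from [18], for independent summands of norm at most $K$.

- If the summands are $N\times N$ and positive semidefinite, and their means sum to $I$, then their sum is within $\gamma$ of $I$ except with probability $2Ne^{-\gamma^2/(3K)}$.
- If the summands are $m\times n$ and centered, with matrix variance at most $v$, then their sum has norm at most $u$ except with probability $(m+n)e^{-u^2/(2v+2Ku/3)}$.

For (S2), apply the first to the rank-one summands of $p^{-1}P_TP_\Omega P_T$ on $T$, with $K=2\nu/(pm)$. The consequence follows by testing on matrices in $T$ supported on one column or row.

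For (S3), apply the second with $(K,v)=(1/p,\ n/p)$ and with $(K,v)=\big(\sigma_1^*\nu/(pm),\ (\sigma_1^*)^2\nu/(pm)\big)$. □

### Proof of Theorem 2

Put $q=n/\nu$ and $D=pq$. The hypotheses give $D\ge C\delta^{-2}\log n$, $\ \delta\le\theta$, and $\omega\le\gamma$.

*The two matrices.* Let $L^*$ have $r$ all-ones diagonal blocks of size $q\times q$, and zeros elsewhere. It satisfies Assumption 1, and its nonzero singular values all equal $q$.

Let $x\in\mathbb R^q$ equal $1+\omega$ on its first half and $1-\omega$ on its second half. Obtain $L'$ by replacing each block with $(x_i/x_j)_{ij}$. Call a block entry *crossing* if $x_i\ne x_j$. The two matrices differ exactly on the crossing entries, and
$$\|L'-L^*\|_F^2=\Big(\frac{\omega^2}{(1-\omega)^2}+\frac{\omega^2}{(1+\omega)^2}\Big)\|L^*\|_F^2\ge\omega^2\|L^*\|_F^2 .$$

*Locations of the corruptions.* Give each block entry at most one mark, independently. An entry is marked *free* with probability $\delta/8$. A crossing entry is marked *planted* with probability $2\theta-\delta/2$. Planted entries take their value in $L'$, free entries will be set below, and all other entries are clean.

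By Chernoff bounds, with high probability the following counts of observed entries are within $\gamma D$ of their means, in every row and column of every block.

| Entries | Mean |
|---|---|
| all | $D$ |
| free | $\delta D/8$ |
| planted | $(\theta-\delta/4)D$ |
| crossing and not planted | $(\frac12-\theta+\delta/4)D$ |

Likewise, every column has at least $(1-\gamma)pn$ observations in total, and at least $(1-\gamma)D$ among the rows of each block. The same holds with rows and columns exchanged.

Each row and column then has at most $(\theta-\delta/8+2\gamma)D\le\epsilon(1-\gamma)pn$ corruptions, so Assumption 3 holds. Whatever the free values are, the number of observed entries on which $M$ differs from $L'$ is at most
$$(\tfrac12-\theta+3\delta/8+2\gamma)D\le(b-\delta/2)D\tag{5}$$
in each row and column.

*The fixed point.* Suppose the current left factor spans the column space of $L'$. Each regression design then has rank $r$, and
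$$h\le\Big(\frac{1+\omega}{1-\omega}\Big)^2\frac1{(1-\gamma)D}\le\frac{1+6\gamma}D .$$
The count in (5) is at most $b/h$. Every $b$-exact regressor therefore reproduces each column of $L'$. The same argument applies to rows.

*Values of the free entries.* Fix a block. Let $Y^0$ be its observed matrix, with the free entries temporarily equal to 1 and the unobserved entries equal to 0. We will change the observed free entries so that the resulting matrix $Y$ satisfies
$$Y\mathbf 1=Dx,\qquad Y^Tx=D(1+\omega^2)\mathbf 1 .\tag{6}$$
Put
$$\alpha_i=x_i\big(Dx_i-(Y^0\mathbf 1)_i\big),\qquad\beta_j=D(1+\omega^2)-((Y^0)^Tx)_j .$$
We have $\sum_i\alpha_i=\sum_j\beta_j$, because $|x|^2=q(1+\omega^2)$. The counts above give $|\alpha_i|,|\beta_j|\le7\gamma D$.

Consider the bipartite graph of observed free entries. In the complete bipartite graph, a set $Q$ of $q_1$ rows and $q_2$ columns with $|Q|\le q$ has
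$$q|Q|-2q_1q_2\ge q|Q|/2$$
outgoing edges. In our graph it therefore has at least $\delta D|Q|/32$ outgoing edges, except with probability $e^{-\delta D|Q|/128}$. There are at most $(2q)^{l}$ sets of size $l$. With high probability, the bound thus holds for every such $Q$ in every block.

Gale's theorem [19] says that supplies summing to zero can be routed in an undirected network if no vertex set has net supply exceeding, in absolute value, the capacity of its cut. Give each edge capacity $\frac12$, give row $i$ supply $\alpha_i$, and give column $j$ supply $-\beta_j$. By complementation it suffices to check sets with $|Q|\le q$, and there the condition holds because $7\gamma\le\delta/64$.

We obtain a matrix $F$ supported on the observed free entries, with $|F_{ij}|\le\frac12$, row sums $\alpha_i$ and column sums $\beta_j$. Then $Y_{ij}=Y^0_{ij}+F_{ij}/x_i$ satisfies (6).

*The initialization.* All observed values are at most 2 in magnitude, below the threshold $4\nu\sigma_1^*/n=4$. By (6), $x/|x|$ is a left singular vector of $Y$ with singular value $D\sqrt{1+\omega^2}$.

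Let $O$ be the indicator matrix of the observations in the block. The second matrix inequality quoted in Lemma 8 gives $\|O-p\mathbf 1\mathbf 1^T\|_2\le D/4$ with high probability. The absolute row and column sums of $Y-O$ are at most $(\delta/8+5\gamma)D\le D/4$. Hence the second singular value of $Y$ is at most $D/2$.

This holds in all $r$ blocks. The leading $r$-dimensional left singular space of $\widehat L$ is therefore exactly the column space of $L'$. That space is $(1+\omega)\mu$-incoherent, and its error is $\omega(1+\omega^2)^{-1/2}\|L^*\|_F$.

*Variants.* Every matrix passed to Clip has rows of norm at most $2\sqrt q=2\sigma_1^*\sqrt{\nu/n}$ and is $(1+3\omega)\mu$-incoherent. Clip thus has no effect when $\eta\ge2\omega$. The truncation of the initial orthonormal factor at $2\sqrt{\nu/n}$ in [1] also has no effect.

Under sample splitting, each of the $2\tau+1$ batches is a Bernoulli sample independent of the marks. The counts, and hence the fixed point argument, hold in each batch with $D/(2\tau+1)$ in place of $D$. □

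*Remark.* Negating all crossing entries of $L^*$ gives another matrix of the same rank and incoherence. Negating a random half of them gives data that, for large $D$, satisfies Assumption 3 for both matrices whenever $\theta>\frac14$. No method can succeed in that range.

### Proof of Theorem 3

Choose independent uniform signs $s_i$ and $s_j'$ for the rows and columns. Put
$$x_i=1+\omega s_i,\qquad x_j'=1+\omega s_j',\qquad L'_{ij}=L^*_{ij}\,x_i/x_j' .$$
Mark each entry with $s_i\ne s_j'$ independently with probability $\epsilon$, and give the marked entries their values in $L'$. In each row and column, the expected number of corruptions is at most $\epsilon/2$ times the expected number of observations. Assumption 3 follows from Chernoff bounds.

The upper bound on $\|L'-L^*\|_F$ holds entrywise. For the lower bound, each row of $L^*$ has squared norm at most $(\nu/m)\|L^*\|_F^2$. Hoeffding's inequality, conditional on $s'$, gives
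$$\sum_{i,j}(L^*_{ij})^2s_is_j'\le\tfrac13\|L^*\|_F^2$$
except with probability $e^{-m/(18\nu)}$. The entries with $s_i\ne s_j'$ then carry at least a third of $\|L^*\|_F^2$. Each changes by a relative amount of at least $2\omega/(1+\omega)$, which gives the lower bound.

Now fix a column $j$ and condition on $s_j'$. Set $\chi_i=0$ if $(i,j)$ is unobserved. Set $\chi_i=-1$ if it is observed and unmarked with $s_i\ne s_j'$, and set $\chi_i=1$ otherwise. These variables are independent, with $\mathbb E\chi_i=p\epsilon$ and $\mathbb E|\chi_i|=p$. Whenever $\chi_i=1$, we have $M_{ij}=L'_{ij}$.

Let $\Pi=U^*(U^*)^T$ and $h_0=\nu/m$, and define
$$\Xi=\sup_{f=\Pi f,\ \|f\|_1\le1}\Big|\sum_i(\chi_i-\mathbb E\chi_i)|f_i|\Big| .$$
Let $\xi_i$ be independent uniform signs. The contraction principle [20, Theorem 4.12] gives
$$\mathbb E\,G\Big(\tfrac12\sup_f\Big|\sum_i\xi_i|f_i|\Big|\Big)\le\mathbb E\,G\Big(\sup_f\Big|\sum_i\xi_if_i\Big|\Big)$$
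for convex increasing $G$ and any bounded set of vectors $f$. Symmetrize, and apply this principle conditionally on $\chi$. For $\lambda=\epsilon/(64h_0)$,
$$\mathbb Ee^{\lambda\Xi}\le\mathbb E\exp\Big(4\lambda\max_l\Big|\sum_i\Pi_{li}\xi_i\chi_i\Big|\Big)\le2m\,e^{16p\lambda^2h_0}.$$
The last step uses $|\Pi_{li}|\le h_0$, $\ \sum_i\Pi_{li}^2\le h_0$, and $\cosh u\le1+u^2$ for $|u|\le1$. Hence $\Xi\le p\epsilon/2$ except with probability $2m\,e^{-p\epsilon^2/(256h_0)}$. The same bound holds with $|\chi_i|$ in place of $\chi_i$.

On these events, every nonzero $f=\Pi f$ satisfies
$$\sum_i\chi_ix_i|f_i|\ge(p\epsilon/2-2p\omega)\|f\|_1>0 .$$
Any other vector in the column space of $L'$ differs from column $j$ of $L'$ by $(x_if_i)_i$ for some such $f$. By the triangle inequality, its LAD objective is larger by at least $\sum_i\chi_ix_i|f_i|$. Column $j$ of $L'$ is therefore the unique LAD fit.

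The same argument applies to rows, and a union bound completes the proof. □
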